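\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\kin}{k_{\mathrm{in}}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\map}{\mathsf{T}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\word}{\mathsf{w}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\GS}{{\tt Geom-SPIDER-EM}}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Where Geom-SPIDER-EM locks in: saddle points with constant steps,\\
local optima with random steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
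\maketitle

\begin{abstract}
Variance reduced Expectation Maximization (EM) algorithms reach approximate
stationary points quickly, and are then observed to lock in at a linear rate.
We study the points at which Geom-SPIDER-EM locks in. With a constant step
size, however small, it can lock in at a saddle point: for the symmetric
mixture of two Gaussians, this happens for an open and dense set of data sets
around a typical sample. The failure disappears when the step sizes are drawn
at random from an interval, even one of relative width $e^{-n}$, where $n$ is
the number of examples. Nondegenerate saddle points are then avoided almost
surely, without additive perturbations and without any excitation condition on
the sampling noise. For regular analytic models satisfying the usual global
assumptions, we deduce that for almost every data set and starting point the
algorithm converges linearly to a strict local maximizer of the likelihood. No
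Polyak-{\L}ojasiewicz condition is assumed, and the $\sqrt n$ complexity is
kept up to a factor $\log n$. The trapping and avoidance results also hold for
the stochastic gradient method PAGE.
\end{abstract}

\noindent{\bf Keywords.} Expectation Maximization, Variance reduction,
Stochastic nonconvex optimization, Saddle points, Products of random matrices.

\section{Introduction}

Fitting a latent variable model to $n$ examples is a nonconvex finite-sum
problem. When the complete data belong to a curved exponential family, the
function to be minimized over $\Theta\subseteq\rset^d$ is
\begin{equation}\label{eq:problem}
F(\theta)\eqdef \mathsf R(\theta)-\frac1n\sum_{i=1}^n\log\int c_i(\zeta)
\exp\big(\ps{s_i(\zeta)}{\phi(\theta)}-\psi(\theta)\big)\,\mu(\mathrm d\zeta),
\end{equation}
where $\zeta$ is the latent variable, $s_i$ and $\phi$ take values in
$\rset^q$, $c_i\ge0$, and $\mathsf R$ is a penalty. Each iteration of
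EM~\cite{dlr} computes $n$ conditional expectations. Variance reduced
versions~\cite{chen18,karimi19,spiderem} compute far fewer. Fort, Moulines and
Wai~\cite{geom} introduced \GS, whose epochs have a geometric length, and proved
that it finds an $\epsilon$-stationary point with $O(n+\sqrt n\,\epsilon^{-1})$
conditional expectations. Its gradient counterpart {\tt PAGE}~\cite{page}, a
descendant of {\tt SARAH}~\cite{sarah} and {\tt SPIDER}~\cite{spider}, is
minimax optimal for finding stationary points~\cite{page,peng}.

A stationary point of a likelihood need not be a useful estimate, so one wants
to know where these algorithms end. In the experiments of~\cite{geom} the paths
{\em lock in}: they settle near a point and approach it at a linear rate. That
paper proves a linear rate under a global Polyak-{\L}ojasiewicz condition, which
excludes saddle points by assumption, and suggests that a local version of the
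condition explains the experiments. Two questions remain. Does lock-in occur
without this assumption? And is the limit a local maximizer of the likelihood?

The existing theory of saddle avoidance does not settle them. Gradient descent
avoids strict saddle points from almost every starting point, by the
center-stable manifold theorem~\cite{lee,musat}. Stochastic approximation avoids
them when its noise excites the unstable
directions~\cite{pemantle,brandiere}; see~\cite{dlm} for stochastic EM. Qiu et
al.~\cite{qiu} recently dispensed with this condition for several stochastic
methods, including random reshuffling. In a variance reduced method the step
size does not vanish, while the noise vanishes at every stationary point. To
our knowledge, the second-order guarantees available for such methods rely on
added perturbations or on a search for negative
curvature~\cite{spider,ge,ssrgd}. Two other works are close to ours. Chen, Li
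and Lu~\cite{cll} use random step sizes and Lyapunov exponents to prove saddle
avoidance for randomized coordinate descent. That method decreases the
objective at every step, which \GS\ does not. Ziyin et al.~\cite{ziyin} show
that stochastic gradient descent can converge to a local maximum when its step
size is large relative to the negative curvature.

Our first contribution is to show that saddle avoidance is false for \GS\ and
{\tt PAGE} with a constant step size (Theorem~\ref{th:trap}). It fails on a
textbook model, for every sufficiently small step size and every mini-batch
size, on a locally dense open set of data sets, and at a saddle point whose
negative curvature is bounded away from zero. Our second contribution is to show
that a minute randomization of the step sizes restores avoidance at every
nondegenerate saddle point, under a step size condition that involves neither
the dimension nor the strength of the negative curvature
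(Theorem~\ref{th:avoid}). Since stationary points are nondegenerate for almost
every data set from a regular analytic model (Proposition~\ref{prop:morse}),
both questions above then have a positive answer (Theorem~\ref{th:lockin}).

\medskip\noindent{\bf Notations.} $\|\cdot\|$ is the Euclidean norm of a vector
and the operator norm of a matrix. $\nabla$ denotes a gradient or a Jacobian
matrix, and $I$ is the identity. Logarithms are natural. ``Almost every'' refers
to the Lebesgue measure, and ``almost surely'' (a.s.) to the randomness of the
algorithm.

\section{EM and its fixed points in the expectation space}

The local results need only the next two assumptions.

\begin{assumption}\label{A1}
$\Theta$ is open and $\phi,\psi,\mathsf R$ are $C^\infty$. For each $i$, the map
$\eta\mapsto\int c_i\,e^{\ps{s_i}{\eta}}\mathrm d\mu$ is positive and finite on
a neighborhood of $\phi(\Theta)$.
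\end{assumption}

\begin{assumption}\label{A2}
For $s$ in an open set $\mathcal O\subseteq\rset^q$, the function
$\psi+\mathsf R-\ps{s}{\phi}$ has a unique minimizer $\map(s)$, at which its
Hessian $\mathcal I(s)$ is positive definite. The map $\map$ is continuous.
\end{assumption}

Let $\bar s_i(\theta)$ and $C_i(\theta)$ be the mean and the covariance matrix
of $s_i(\zeta)$ under the posterior law of the $i$th latent variable. Set
\[
h_i(s)\eqdef\bar s_i\circ\map(s)-s,\qquad h\eqdef\frac1n\sum_{i=1}^nh_i,\qquad
W\eqdef F\circ\map .
\]
The fixed points of EM in the expectation space are the roots of $h$. By the
implicit function theorem, $\map$ and the $h_i$ are $C^\infty$. With
$J=\nabla\phi$ and $C_i$ evaluated at $\map(s)$, differentiation gives
\begin{equation}\label{eq:jac}
B\eqdef\nabla(\phi\circ\map)=J\mathcal I^{-1}J^T,\qquad \nabla h_i=C_iB-I,\qquad
\nabla W=-Bh .
\end{equation}
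To a root $s_\star$ we attach the symmetric matrices
\[
H_i\eqdef I-B^{1/2}C_iB^{1/2},\qquad H\eqdef\frac1n\sum_{i=1}^nH_i .
\]
The point $\map(s_\star)$ is stationary for $F$, with Hessian
$\nabla^2F=\mathcal I-n^{-1}\sum_iJ^TC_iJ$. Hence $H$ and
$\mathcal I^{-1/2}\,\nabla^2F\,\mathcal I^{-1/2}$ have the same eigenvalues, apart
from the eigenvalue $1$. We call the root {\em nondegenerate} if $H$ is
invertible, and a {\em saddle point} if $H$ has a negative eigenvalue. If $H$ is
positive definite, then $\map(s_\star)$ is a strict local maximizer of the
penalized likelihood.

The global result uses the smoothness assumption of~\cite{geom}, with a common
Lipschitz constant and with compact sublevel sets.

\begin{assumption}\label{A3}
$\mathcal O=\rset^q$, and the eigenvalues of $B(s)$ lie in
$[v_{\min},v_{\max}]\subset(0,\infty)$ for all $s$. Each $\bar s_i\circ\map$ is
$L$-Lipschitz with $L\ge1$, and $\nabla W$ is $L_W$-Lipschitz. The sublevel sets
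of $W$ are compact.
\end{assumption}

\noindent Under A\ref{A3} the eigenvalues of $C_iB$ lie in $[0,L]$, so
$\|H_i\|\le L$ at every root.

Our running example is the symmetric mixture
\begin{equation}\label{eq:mixture}
\tfrac12\,\mathcal N(\theta,I)+\tfrac12\,\mathcal N(-\theta,I),\qquad
\theta\in\rset^q,
\end{equation}
fitted without penalty to data $y=(y_1,\dots,y_n)$. Here $\zeta=\pm1$,
$s_i(\zeta)=\zeta y_i$, $\phi(\theta)=\theta$ and $\psi(\theta)=\|\theta\|^2/2$.
Thus $\map$ is the identity, $h_i(s)=y_i\tanh\ps{y_i}{s}-s$, and
A\ref{A1}--A\ref{A3} hold. The origin is a root for every data set, with
$H_i=I-y_iy_i^T$.

\section{The limit points of Geom-SPIDER-EM}

Fix a mini-batch size $\lb\ge1$, a mean epoch length $\kin>1$, and set
$p\eqdef1/\kin$. Starting from $\hatS_0$ and $D_0=h(\hatS_0)$, the algorithm
iterates
\begin{equation}\label{eq:algo}
\hatS_{k+1}=\hatS_k+\gamma_{k+1}D_k,\qquad
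D_{k+1}=\begin{cases}
h(\hatS_{k+1})&\text{with probability }p,\\[2pt]
D_k+\lb^{-1}\sum_{i\in\mathcal B_{k+1}}\big(h_i(\hatS_{k+1})-h_i(\hatS_k)\big)
&\text{otherwise.}\end{cases}
\end{equation}
The first case is a {\em refresh}. The mini-batch $\mathcal B_{k+1}$ consists of
$\lb$ indices drawn uniformly with replacement. The step sizes $\gamma_k$ are
uniform on $[(1-\delta)\gamma,\gamma]$, where $\delta\in[0,1/2]$. Coins,
mini-batches and step sizes are all independent. A path that leaves $\mathcal O$
is stopped and counted as not converging.

This is \cite[Algorithm~1]{geom} written with a single index, with geometric
epochs, exact refreshes and no extra step between epochs. The value $\delta=0$
gives the constant step size used there. When the $h_i$ are negated gradients,
as in the model~\eqref{eq:mixture}, the recursion is {\tt PAGE}.

We say that a root $s_\star$ is {\em attracting} if the probability that
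$\hatS_k$ converges to $s_\star$ at a linear rate tends to $1$ as
$\hatS_0\to s_\star$.

\medskip\noindent{\bf Constant step sizes.} In the model~\eqref{eq:mixture}, let
$\mathcal D$ be the open set of data sets such that
\begin{itemize}
\item[(a)] $y_1,\dots,y_q$ are linearly independent;
\item[(b)] in the space of symmetric matrices, $I$ is interior to the convex
hull of $\{y_iy_i^T: i>q\}$;
\item[(c)] the origin is a nondegenerate saddle point.
\end{itemize}
A sample from~\eqref{eq:mixture} with $\theta\ne0$ lies in $\mathcal D$ with
probability tending to one as $n\to\infty$. Indeed, its law has a positive
density, $I$ is interior to the positive semidefinite cone, and
$\PE[y_iy_i^T]=I+\theta\theta^T$.

\begin{theorem}\label{th:trap}
Consider the model~\eqref{eq:mixture} with $q\ge2$, and let $\delta=0$. Every
$y^\circ\in\mathcal D$ has an open neighborhood $\mathcal Y\subseteq\mathcal D$
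and a threshold $\bar\gamma>0$ with the following property. For all
$\gamma\in(0,\bar\gamma]$, $\lb\ge1$ and $\kin>1$, the saddle point at the origin
is attracting for every data set in an open and dense subset of $\mathcal Y$.
\end{theorem}

So, with a random sample and a Gaussian starting point, the algorithm locks in at
the saddle point with positive probability. The set $\mathcal D$ also contains
data for which $H$ is negative definite, and the limit is then a local {\em
minimizer} of the likelihood.

The cause is the unbounded length of the epochs. After an arbitrarily small
change of the data, some long sequence of mini-batches gives an epoch whose
linearization is nilpotent. This epoch is rare, but its contraction outweighs the
expansion produced by all the others. The open dense set may have a very small
measure, so we do not claim that the failure is frequent. It does rule out every
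almost sure guarantee, even one restricted to almost every data set.

\medskip\noindent{\bf Random step sizes.} For $\delta\in(0,1/2]$, consider the
condition
\begin{equation}\label{eq:step}
\gamma L\le\min\Big\{\frac12,\ \frac1{16\,r}\sqrt{\frac{\lb}{\kin}}\Big\},\qquad
r\eqdef2+\log\kin+\log\log\frac{16}\delta .
\end{equation}

\begin{theorem}\label{th:avoid}
Assume A\ref{A1}, A\ref{A2} and $\delta\in(0,1/2]$. Let $s_\star$ be a
nondegenerate root, and assume~\eqref{eq:step} for some $L\ge\max_i\|H_i\|$.
\begin{itemize}
\item[(i)] If $s_\star$ is a saddle point, then $\PP(\hatS_k\to s_\star)=0$ for
almost every $\hatS_0$.
\item[(ii)] If $H$ has a negative eigenvalue on every nonzero subspace that is
invariant under all the $H_i$, then $\PP(\hatS_k\to s_\star)=0$ for every
$\hatS_0\neq s_\star$.
\item[(iii)] If $H$ is positive definite, with least eigenvalue $\lambda_{\min}$,
then $s_\star$ is attracting. Moreover, a.s.\ on the event
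$\{\hatS_k\to s_\star\}$,
\[
\limsup_{k\to\infty}\|\hatS_k-s_\star\|^{2/k}\le
1-\tfrac12\min\{\gamma\lambda_{\min},\,1/\kin\}.
\]
\end{itemize}
\end{theorem}

Part (i) assumes nothing about the directions of the sampling noise. Part (ii)
applies in particular to any saddle point at which the $H_i$ have no nontrivial
common invariant subspace. It has no analogue for batch EM, which converges to a
saddle point from its whole stable manifold. The proof applies without change to
{\tt PAGE} on any finite sum of $C^3$ functions $f_i$, with $H_i=\nabla^2f_i$.

The main task is to show that the linearized algorithm has a positive Lyapunov
exponent at a saddle point. The descent inequality behind the complexity bounds
cannot give this, since it also holds in the setting of Theorem~\ref{th:trap}.
We use the fact that the linearized iterate is affine in each step size. This
lets the analysis replace any step size by zero, at a cost of $\log(16/\delta)$
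in the expected logarithm of the norm. We cancel the end of an epoch whenever the
estimation error becomes large, and show that the growth at other times pays for
these cancellations.

\medskip\noindent{\bf Nondegeneracy.} Suppose that the $i$th integral
in~\eqref{eq:problem} is $f(y_i;\theta)$, where $f$ is positive and analytic on
$\mathsf Y\times\Theta$, and $\mathsf Y$ is a connected open subset of a
Euclidean space. Call $\theta$ {\em regular} if
$\ps{a}{\nabla_\theta\log f(\cdot\,;\theta)}$ is nonconstant for every $a\ne0$.
This holds whenever the score has a nonsingular covariance matrix, that is, a
nonsingular Fisher information.

\begin{proposition}\label{prop:morse}
Assume A\ref{A1} and $n\ge2d$. For almost every data set in $\mathsf Y^n$, the
Hessian of $F$ is invertible at every regular stationary point.
\end{proposition}

\noindent{\bf Lock-in and complexity.} When all parameters are regular,
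Proposition~\ref{prop:morse} gives the nondegeneracy required in the next
theorem for almost every data set.

\begin{theorem}\label{th:lockin}
Assume A\ref{A1} to A\ref{A3}, and that all roots are nondegenerate. Let
$\delta\in(0,1/2]$, and let $\gamma$ satisfy~\eqref{eq:step} and
$\gamma L_W+v_{\max}\gamma^2L^2\kin/\lb\le v_{\min}/2$. Then for almost every
$\hatS_0$, almost surely, $\map(\hatS_k)$ converges to a strict local maximizer of
the penalized likelihood, at the linear rate of Theorem~\ref{th:avoid}(iii).
Moreover, for every $\hatS_0$,
\begin{equation}\label{eq:complexity}
\sum_{k\ge0}\PE\|h(\hatS_k)\|^2\le
\frac{4\,(W(\hatS_0)-\min W)}{\gamma\,v_{\min}} .
\end{equation}
\end{theorem}

Take $\kin=\sqrt n/\log n$, $\lb=\lceil\sqrt n\log n\rceil$ and any
$\delta\in[e^{-n},1/2]$. Then $r=O(\log n)$, so $\gamma$ can be chosen as a
function of the constants in A\ref{A3} only. By~\eqref{eq:complexity}, an
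iterate drawn uniformly among the first $O(\epsilon^{-1})$ satisfies
$\PE\|h\|^2\le\epsilon$. The mean number of conditional expectations is
$O(n+\epsilon^{-1}\sqrt n\log n)$. Compared with~\cite{geom}, we lose a factor
$\log n$ and use the largest Lipschitz constant in place of the quadratic mean.
Our results do not bound the time at which lock-in begins, and they do not cover
degenerate saddle points.

\section{Illustration on Gaussian mixtures}

On the model of Theorem~\ref{th:trap}, random step sizes succeed from every
starting point that is not already stationary.

\begin{corollary}
In the model~\eqref{eq:mixture}, let $n\ge2q$. For almost every data set, under
the step size conditions of Theorem~\ref{th:lockin}, the algorithm started at any
point that is not a root converges a.s.\ and linearly to a strict local maximizer
of the likelihood.
\end{corollary}

\begin{proof}
Every $\theta\ne0$ is regular, and $I-n^{-1}\sum_iy_iy_i^T$ is invertible for
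almost every data set. By Proposition~\ref{prop:morse}, all roots are
nondegenerate. At any root, $I-H_i$ is a positive multiple of $y_iy_i^T$, so a
common invariant subspace either contains $y_i$ or is orthogonal to it. For
almost every data set the $y_i$ span $\rset^q$ and no two are orthogonal, so the
subspace is $\{0\}$ or $\rset^q$. We may therefore use
Theorem~\ref{th:avoid}(ii) in place of (i) in the proof of
Theorem~\ref{th:lockin}.
\end{proof}

The same model shows how much randomization is needed. The term
$\log\log(16/\delta)$ in~\eqref{eq:step} has the right order.

\begin{proposition}\label{prop:threshold}
Fix $q\ge2$, $y^\circ\in\mathcal D$, $\lb$ and $\kin$. There are a neighborhood
$\mathcal Y$ of $y^\circ$ and constants $c,C>0$ such that the following holds for
all small $\gamma$ and all $\delta\in(0,1/2]$. If
$\log\log(16/\delta)\le c/\gamma$, the origin is attracting for no data set in
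$\mathcal Y$. If $\log\log(16/\delta)\ge C/\gamma$, it is attracting on a nonempty
open subset of $\mathcal Y$.
\end{proposition}

Finally, consider Gaussian mixtures with unknown weights, means and covariances,
as in the experiments of~\cite{geom}. Their likelihood is not globally
smooth~\cite{kunstner}. They do satisfy A\ref{A1} and A\ref{A2}, with
$\mathcal O$ the set of statistics for which the M step returns positive weights
and positive definite covariances. A parameter with pairwise distinct components
is regular, because distinct Gaussian densities are linearly independent over the
polynomials. Let $n\ge 2d$. By Theorem~\ref{th:avoid} and
Proposition~\ref{prop:morse}, the following holds a.s., for almost every data set
and starting point. If the path converges to a root with distinct components at
which~\eqref{eq:step} holds with $L=\max_i\|H_i\|$, then the limit is a strict
local maximizer and the rate is linear.

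\bigskip
\begin{center}{\bf\large Supplementary material}\end{center}

Both main proofs concern the {\em linearized algorithm} at a root. Its state is
$z=(x,v)\in\rset^{2q}$, and its $k$th step is
\begin{equation}\label{eq:lin}
x_+=x-\gamma_kv,\qquad
v_+=\begin{cases}Hx_+&\text{with probability }p,\\
(I-\gamma_kH_{\mathcal B_k})\,v&\text{otherwise,}\end{cases}
\end{equation}
where $H_{\mathcal B}\eqdef\lb^{-1}\sum_{i\in\mathcal B}H_i$. We write this as
$z_+=M_kz$. The matrices $M_k$ are i.i.d.\ and bounded. A {\em pattern}
prescribes the coins and the mini-batches of finitely many consecutive steps.
Every pattern has positive probability. The {\em pure batch} $i$ consists of
$\lb$ copies of the index $i$.

\section{Proof of Theorem~\ref{th:trap} and Proposition~\ref{prop:threshold}}

In this section $H_i=I-y_iy_i^T$ and $z=(\hatS,-D)$. For every data set, each
step of~\eqref{eq:algo} fixes $z=0$ and has Jacobian $M_k$ there.

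\begin{lemma}\label{lem:attract}
Let $K>1>\eta>0$, and fix a pattern of length $\ell$ and probability $\varpi$,
with $\varpi\log\eta+\log K<0$. Suppose that for the data $\tilde y$ and all
admissible step sizes, $\|M_\ell\cdots M_1\|$ is less than $\eta$ on this pattern
and less than $K$ on all others. Then the origin is attracting for all data near
$\tilde y$.
\end{lemma}

\begin{proof}
By continuity and compactness there is $\varrho>0$ such that, for data near
$\tilde y$ and $\|z\|\le\varrho$, a block of $\ell$ steps of~\eqref{eq:algo}
multiplies $\|z\|$ by at most $\eta$ on the pattern, and by at most $K$ otherwise.
Let $\Sigma_j$ be the random walk with the corresponding increments $\log\eta$ and
$\log K$. Its drift is negative, so $\sup_j\Sigma_j<\infty$ a.s. The event
$\{\sup_j\Sigma_j\le\log(\varrho/\|z_0\|)\}$ thus has probability tending to one
as $z_0\to0$. On this event $\|z_{j\ell}\|\le\|z_0\|e^{\Sigma_j}$ for all $j$, and
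the law of large numbers gives a linear rate.
\end{proof}

A {\em word} is a finite sequence $\word=(i_1,\dots,i_m)$ of indices larger than
$q$. Set $A_i\eqdef I-\gamma H_i$ and
\[
A_\word\eqdef A_{i_m}\cdots A_{i_1},\qquad
Q_\word\eqdef\gamma\sum_{j=0}^{m-1}A_{i_j}\cdots A_{i_1},
\]
the empty product being $I$. These matrices do not depend on $y_1,\dots,y_q$.
Under concatenation,
\begin{equation}\label{eq:concat}
A_{\word\word'}=A_{\word'}A_\word,\qquad
Q_{\word\word'}=Q_\word+Q_{\word'}A_\word .
\end{equation}
Consider an epoch of $m$ steps of size $\gamma$ that uses the pure batches
$i_1,\dots,i_{m-1}$ and ends with a refresh. By~\eqref{eq:lin}, it maps $(x,Hx)$
to $(x',Hx')$, where
\begin{equation}\label{eq:epoch}
x'=(I-Q_\word H)\,x .
\end{equation}

\begin{lemma}\label{lem:control}
Let $y^\circ\in\mathcal D$ and $X\in\rset^{q\times q}$. There are words
$\word(\gamma)$ of length $O(1/\gamma)$ such that
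$(A_{\word(\gamma)},Q_{\word(\gamma)})\to(I/2,X)$ as $\gamma\to0$.
\end{lemma}

\begin{proof}
Consider the system $\dot A=-UA$, $\dot Q=A$, started at $(I,0)$, where the
control $U$ is piecewise constant with values in the convex hull of
$\{H_i:i>q\}$. By (b), this hull is a neighborhood of $0$ among symmetric
matrices. So we can multiply $A$ on the left by any symmetric positive definite
matrix. Such matrices generate a connected Lie subgroup of the general linear
group. Its Lie algebra contains the symmetric matrices and their commutators,
hence all matrices. Therefore $A$ can be steered between any two matrices of
positive determinant.

There are matrices $G_1,\dots,G_N$ of positive determinant whose nonnegative
combinations fill $\rset^{q\times q}$. Indeed, take $I\pm E_{ab}/2$ for all matrix
units $E_{ab}$. If $q$ is even, add $-I$. If $q\ge3$ is odd, add the matrices
$2E_{aa}-I$, whose sum is $(2-q)I$. Now steer $A$ through $G_1,\dots,G_N$ and then
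to $I/2$, and let $Q^0$ be the final value of $Q$. Write $X-Q^0=\sum_jt_jG_j$ with
$t_j\ge0$, and insert a pause ($U=0$) of duration $t_j$ at $G_j$. The resulting
control ends at $(I/2,X)$.

To discretize it, replace each time interval of length $\sqrt\gamma$ on which
$U=\sum_i\pi_iH_i$ is constant by $\lfloor\pi_i/\sqrt\gamma\rfloor$ copies of each
letter $i$. This multiplies $A$ by $I-\sqrt\gamma\,U+O(\gamma)$ and adds
$\sqrt\gamma A+O(\gamma)$ to $Q$. It is an Euler scheme with step $\sqrt\gamma$,
and its total error is $O(\sqrt\gamma)$.
\end{proof}

The next lemma gives arbitrary accuracy at a {\em fixed} step size. It uses the
covering argument familiar from the construction of blenders~\cite{bonatti}.

\begin{lemma}\label{lem:cover}
Every $y^\circ\in\mathcal D$ has an open neighborhood
$\mathcal Y\subseteq\mathcal D$ and a threshold $\bar\gamma>0$ such that, for all
$y\in\mathcal Y$ and $\gamma\le\bar\gamma$, the matrix $H^{-1}$ is in the closure
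of the set of all $Q_\word$.
\end{lemma}

\begin{proof}
Let $R$ be twice the norm of $H^{-1}$ at $y^\circ$, and let
$\mathbb B\eqdef\{X:\|X\|\le R\}$. Apply Lemma~\ref{lem:control} to each point of a
finite $R/8$-net of $\mathbb B$. For words of length $O(1/\gamma)$, the matrices
$A_\word$ and $Q_\word$ are Lipschitz in the data near $y^\circ$, uniformly in
$\gamma$. We can therefore choose $\mathcal Y$ and $\bar\gamma$ so that
$H^{-1}\in\mathbb B$, the chosen words satisfy $\|A_\word-I/2\|\le1/4$, and every
$X\in\mathbb B$ is within $R/4$ of one of their $Q_\word$.

For that word, $X=Q_\word+X'A_\word$, where $X'=(X-Q_\word)A_\word^{-1}$ belongs to
$\mathbb B$ because $\|A_\word^{-1}\|\le4$. Repeat with $X'$. After $j$ rounds,
\eqref{eq:concat} gives a word $\word'$ with $\|X-Q_{\word'}\|\le(3/4)^jR$.
\end{proof}

\begin{lemma}\label{lem:nil}
Let $y\in\mathcal D$ and $\varepsilon>0$. If a matrix $Q$ is close enough to
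$H^{-1}$, one can move $y_1,\dots,y_q$ by less than $\varepsilon$ so that the new
mean matrix $\tilde H$ satisfies $(I-Q\tilde H)^q=0$.
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $H$. Consider the map $(N,Y)\mapsto(I-N)Y$,
where $N$ is strictly upper triangular and $Y$ is symmetric. Its differential at
$(0,H^{-1})$ is $(N,Y)\mapsto Y-NH^{-1}$, which is bijective. So every $Q$ near
$H^{-1}$ equals $(I-N)Y$ for some such $N$ and some symmetric $Y$ near $H^{-1}$.
By (a), the map $(y_1,\dots,y_q)\mapsto\sum_{i\le q}y_iy_i^T$ is a submersion into
the symmetric matrices at the given data. A small move therefore achieves
$\tilde H=Y^{-1}$, and then $I-Q\tilde H=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
Take $\mathcal Y$ and $\bar\gamma$ from Lemma~\ref{lem:cover}, and let
$y\in\mathcal Y$ and $\gamma\le\bar\gamma$. Recall that $Q_\word$ does not depend
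on $y_1,\dots,y_q$. By Lemmas~\ref{lem:cover} and~\ref{lem:nil}, there are a word
$\word$ and data $\tilde y$, arbitrarily close to $y$, with
$(I-Q_\word\tilde H)^q=0$. Consider the pattern made of one refresh step followed
by $q$ copies of the epoch~\eqref{eq:epoch}. On this pattern, the product of the
$M_k$ is zero. Lemma~\ref{lem:attract} applies with $\eta$ as small as needed, so
the origin is attracting on a neighborhood of $\tilde y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $\mathcal Y\subseteq\mathcal D$ be a bounded open neighborhood of $y^\circ$.
For small $c$ and $\gamma$, the first hypothesis implies~\eqref{eq:step} on
$\mathcal Y$, and Theorem~\ref{th:avoid}(i) applies.

For the second claim, apply Lemma~\ref{lem:control} with $X=H^{-1}$, and then
Lemma~\ref{lem:nil}. For small $\gamma$ we obtain, as above, data
$\tilde y\in\mathcal Y$ and a pattern of length $O(1/\gamma)$ whose product
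vanishes when all step sizes equal $\gamma$. Each $M_k$ is bounded, and changes by
$O(\delta)$ when $\gamma_k$ varies. For some $C_1$ independent of $\gamma$ and
$\delta$, we thus have $\varpi\ge e^{-C_1/\gamma}$, and the norm bounds of
Lemma~\ref{lem:attract} hold with $K=e^{C_1/\gamma}$ and $\eta=\delta K$. Finally,
$\varpi\log\eta+\log K<0$ when $\log(16/\delta)\ge e^{C/\gamma}$ and $C$ is large
enough.
\end{proof}

\section{Proof of Theorem~\ref{th:avoid}}

Set $\Lambda\eqdef\log(16/\delta)$ and $\nu\eqdef\gamma^2L^2/(p\lb)$.
Condition~\eqref{eq:step} gives $\gamma L\le1/2$ and $256\,r^2\nu\le1$. The letter
$C$ denotes finite constants that may depend on the model, the root and the
parameters of the algorithm.

\subsection{The linearized algorithm}

\begin{lemma}\label{lem:ball}
Let $a_0,a_1$ be vectors, with $m\eqdef\max\{\|a_0\|,\gamma\|a_1\|\}>0$. Then
\[
\PE\|a_0+\gamma_1a_1\|^{-1/2}\le4(\delta m)^{-1/2},\qquad
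\PE\log\|a_0+\gamma_1a_1\|\ge\log m-\Lambda .
\]
\end{lemma}

\begin{proof}
If $\|a_0\|\ge2\gamma\|a_1\|$, the norm is at least $m/2$. Otherwise
$\gamma\|a_1\|\ge m/2$. Let $t_0$ minimize $\|a_0+ta_1\|$ over
$[(1-\delta)\gamma,\gamma]$. On this interval $\|a_0+ta_1\|\ge|t-t_0|\,\|a_1\|$,
and $\PE|\gamma_1-t_0|^{-1/2}\le2\sqrt2\,(\delta\gamma)^{-1/2}$. This proves the
first bound. The second follows by Jensen's inequality.
\end{proof}

We record two consequences. First, if $z=(x,v)\neq 0$ and the first component of
$z_+$ is $x-\gamma_kv$, then, whatever the coin and the mini-batch,
\begin{equation}\label{eq:onestep}
\PE\|z_+\|^{-1/2}\le C\|z\|^{-1/2},\qquad \PE\log\|z_+\|\ge\log\|z\|-C .
\end{equation}
Second, define
\[
\Phi_j(z)\eqdef\PE\log\|M_j\cdots M_1z\|,
\]
and let $M_1^0$ be the matrix $M_1$ with its step size replaced by $0$. The vector
$M_{j+1}\cdots M_1z$ is affine in $\gamma_1$. Conditioning on all the other
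variables gives
\begin{equation}\label{eq:skip}
\Phi_{j+1}(z)=\PE\,\Phi_j(M_1z)\qquad\text{and}\qquad
\Phi_{j+1}(z)\ge\PE\,\Phi_j(M^0_1z)-\Lambda .
\end{equation}

Set $V\eqdef-\ps{x}{Hx}$ and $e\eqdef v-Hx$. We have
$2\ps{Hx}{v}=\|Hx\|^2+\|v\|^2-\|e\|^2$. Since $\gamma_k\in[\gamma/2,\gamma]$ and
$\gamma L\le1/2$, one step of~\eqref{eq:lin} satisfies
\begin{equation}\label{eq:V}
V_+\ge V+\frac\gamma2\|Hx\|^2+\frac\gamma4\|v\|^2-\gamma\|e\|^2 .
\end{equation}
A refresh gives $e_+=0$. Otherwise, $e_+=e-\gamma_k(H_{\mathcal B_k}-H)v$.

\begin{lemma}\label{lem:contract}
Let $\St$ be a subspace invariant under all the $H_i$, on which
$H\succeq\lambda I$ with $\lambda>0$. The quadratic form
$\mathcal V(z)\eqdef\ps{x}{Hx}+2\gamma\|e\|^2/p$ is positive definite on
$\St\times\St$, and there
$\PE\,\mathcal V(M_1z)\le(1-\frac12\min\{\gamma\lambda,p\})\,\mathcal V(z)$.
\end{lemma}

\begin{proof}
We have $\PE\|e_+\|^2\le(1-p)\|e\|^2+\gamma^2L^2\|v\|^2/\lb$.
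With~\eqref{eq:V} and $\nu\le1/8$, this yields
$\PE\,\mathcal V(M_1z)\le\mathcal V(z)-\gamma\|Hx\|^2/2-\gamma\|e\|^2$.
\end{proof}

The next proposition is the key estimate.

\begin{proposition}\label{prop:growth}
Suppose that $H$ has negative eigenvalues, and let $\lambda$ be the least of their
moduli. Set $\kappa\eqdef\frac14\log(1+\gamma\lambda/4)$. If
$V=-\ps{x}{Hx}>0$, then
$\Phi_j(x,Hx)\ge\frac12\log(V/L)+\kappa j$ for all $j\ge0$.
\end{proposition}

\begin{proof}
For a state $z$ with $V>0$, define
\[
\rho\eqdef\frac{\gamma\|e\|^2}{pV},\qquad
\varphi(t)\eqdef4t+\frac{4\Lambda}p(2rt)^r,\qquad
\Psi(z)\eqdef\log\frac VL-\varphi\Big(\min\Big\{\rho,\frac1{2r}\Big\}\Big).
\]
We prove by induction that $\Phi_j(z)\ge\Psi(z)/2+\kappa j$ for all such $z$. The
proposition is the case $e=0$. The claim holds for $j=0$ because
$V\le L\|z\|^2$. Assume that it holds for $j$.

\smallskip\noindent{\em Case $\rho\ge1/(2r)$: cancel the step.} The matrix
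$M_1^0$ leaves $x$ unchanged. It sets $e$ to zero with probability $p$, and
otherwise leaves $e$ unchanged. Hence
$\PE\Psi(M_1^0z)=\Psi(z)+p\,\varphi(1/(2r))\ge\Psi(z)+4\Lambda$. The inequality
in~\eqref{eq:skip} gives $\Phi_{j+1}(z)\ge\Psi(z)/2+\kappa j+\Lambda$, and
$\Lambda\ge\kappa$.

\smallskip\noindent{\em Case $\rho<1/(2r)$: take the step.} Set
$a\eqdef\gamma(\|Hx\|^2+\|v\|^2)/(4V)$. Since $\|Hx\|^2\ge\lambda V$, we have
$a\ge\gamma\lambda/4$. By~\eqref{eq:V},
\begin{equation}\label{eq:logV}
V_+\ge V(1+a)(1-p\rho)>0,\qquad \log V_+\ge\log V+\log(1+a)-2p\rho .
\end{equation}
Write $\|X\|_{2m}\eqdef(\PE\|X\|^{2m})^{1/(2m)}$ for real $m\ge1$. For random
vectors with $\PE[Y|X]=0$, one has
$\|X+Y\|_{2m}^2\le\|X\|_{2m}^2+(2m-1)\|Y\|_{2m}^2$; see
\cite[Proposition~4.3]{huang}, applied to column vectors. Condition on the step
size and on the absence of a refresh. Then $e_+-e$ is a sum of $\lb$ independent
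centered vectors, each of norm at most $2\gamma L\|v\|/\lb$. Hence, for
$m\in\{1,r\}$,
\[
\frac{\gamma}{pV}\,\|e_+\|_{2m}^2\le\rho+8m\nu\,\frac{\gamma\|v\|^2}{V}
\le\rho+\sigma a,\qquad\sigma\eqdef\frac1{8r}.
\]
Together with~\eqref{eq:logV}, this gives the unconditional bound
\[
\PE[\rho_+^m]\le\frac{1-p}{(1-p\rho)^m}\Big(\frac{\rho+\sigma a}{1+a}\Big)^m
\le\Big(1-\frac p2\Big)\rho^m+\sigma^m\log(1+a).
\]
The last step uses $(1-p\rho)^m\ge1-p/2$, the convexity of $t\mapsto t^m$, and
$a/(1+a)\le\log(1+a)$. Combining the two values of $m$,
\[
\PE\,\varphi(\rho_+)\le\varphi(\rho)-2p\rho+\varphi(\sigma)\log(1+a).
\]
The definition of $r$ gives $r\ge2$ and $4^r\ge16\Lambda/p$, so
$\varphi(\sigma)=1/(2r)+4^{1-r}\Lambda/p\le1/2$. With~\eqref{eq:logV}, we conclude
that $\PE\Psi(M_1z)\ge\Psi(z)+\frac12\log(1+a)\ge\Psi(z)+2\kappa$. The equality
in~\eqref{eq:skip} completes the induction.
\end{proof}

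Because the $H_i$ are symmetric, $\rset^q$ is an orthogonal sum of minimal nonzero
subspaces invariant under all of them. Let $\U$ be the sum of those on which $H$
has a negative eigenvalue, and let $\St\eqdef\U^\perp$. As $H$ is invertible, it is
positive definite on $\St$. The space $\U$ may contain directions of positive
curvature. Nevertheless, all its vectors grow.

\begin{proposition}\label{prop:uniform}
Let $\ell_0\eqdef nq+2$. For all unit vectors $z\in\U\times\U$ and all multiples
$j$ of $\ell_0$, we have $\Phi_j(z)\ge\kappa j-C$.
\end{proposition}

\begin{proof}
The dynamics is block diagonal. By keeping the largest block of $z$, we may assume
that $\U$ is minimal. Let $x_-\in\U$ be a unit eigenvector of $H$ with a negative
eigenvalue.

Consider the following pattern of length $\ell_0$: a refresh step, then the pure
batches $1,\dots,n$ repeated $q$ times, then a refresh step. After its first step
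the state is $(x_1,Hx_1)$, and $\PE\log\|x_1\|\ge-C$ by Lemma~\ref{lem:ball}. The
final state is $(x',Hx')$, where $x'$ is a polynomial of degree at most one in each
of $\gamma_2,\dots,\gamma_{\ell_0}$. If $i_k$ denotes the batch of step $k$, the
terms containing the last step size are
\[
-\gamma_{\ell_0}(I-\gamma_{\ell_0-1}H_{i_{\ell_0-1}})\cdots
(I-\gamma_2H_{i_2})\,Hx_1 .
\]
So, up to sign, the coefficients of $x'$ include every product of at most $q$ of
the $H_i$ applied to $Hx_1$. For $x_1\ne0$ these vectors span $\U$, by minimality.
By compactness of the unit sphere, $\|x_1\|x_-$ is a linear combination of them
with uniformly bounded weights.

Let $G$ be any $2q\times 2q$ matrix. Apply Lemma~\ref{lem:ball} to one step size at a
time. Given $x_1$ and the pattern, with $c$ ranging over the coefficients of $x'$,
we get
\[
\PE\log\|G(x',Hx')\|\ge\max_c\,\log\|G(c,Hc)\|-C
\ge\log\|G(x_-,Hx_-)\|+\log\|x_1\|-C ,
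\]
where the constants do not depend on $G$. Take for $G$ the product of the next $j$
matrices, and use Proposition~\ref{prop:growth}. Given the pattern, the mean of
$\log\|M_{j+\ell_0}\cdots M_1z\|$ is then at least $\kappa j-C$.

Let $\beta_j$ be the infimum of $\Phi_j(z)-\kappa j$ over unit vectors of
$\U\times\U$. Given any other pattern, the same mean is at least
$\beta_j+\kappa j-C$, by~\eqref{eq:onestep}. If $\varpi>0$ is the probability of our
pattern, we obtain $\beta_{j+\ell_0}\ge(1-\varpi)\beta_j-C$. Since $\beta_0=0$, it
follows that $\beta_j\ge-C/\varpi$ for all multiples $j$ of $\ell_0$.
\end{proof}

\subsection{The nonlinear algorithm}

Let $P_0$ be the orthogonal projector onto the kernel of $B=B(s_\star)$. For a small
$\varepsilon>0$, set $R_\varepsilon\eqdef B^{1/2}+\varepsilon P_0$. We use the
coordinates
\[
x=R_\varepsilon(\hatS-s_\star),\qquad v=-R_\varepsilon D,\qquad
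g_i(x)\eqdef-R_\varepsilon h_i(s_\star+R_\varepsilon^{-1}x),\qquad
g\eqdef\frac1n\sum_ig_i .
\]
By~\eqref{eq:jac}, $\nabla g_i(0)=H_i-\varepsilon P_0C_iB^{1/2}$. The process
$z_k=(x_k,v_k)$ is a Markov chain. Each of its steps is a smooth map that fixes $0$,
with Jacobian $M_k+O(\varepsilon)$ there. The relation
$x_{k+1}=x_k-\gamma_{k+1}v_k$ holds exactly. In particular, $\hatS_k\to s_\star$ if
and only if $z_k\to0$.

\begin{proof}[Proof of Theorem~\ref{th:avoid}(iii)]
Let $1-\frac12\min\{\gamma\lambda_{\min},p\}<\beta<1$. By
Lemma~\ref{lem:contract}, if $\varepsilon$ is small then
$\PE\,\mathcal V(z_+)\le\beta\,\mathcal V(z)$ on a small ball around $0$. So
$\beta^{-k}\mathcal V(z_k)$, started at any fixed time and stopped on leaving the
ball, is a nonnegative supermartingale. Its maximal inequality shows that $s_\star$
is attracting. Its a.s.\ boundedness gives
$\limsup_k\|\hatS_k-s_\star\|^{2/k}\le\beta$ on the event of convergence. Let
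$\beta$ decrease to its lower bound.
\end{proof}

From now on $s_\star$ is a saddle point, so that $\U\ne\{0\}$. The range of $B$ is
invariant under the $H_i$ and contains the eigenvectors of $H$ with negative
eigenvalues. By minimality of the summands of $\U$, it contains $\U$. Hence the
orthogonal projector $\Pi$ onto $\U$ satisfies $\Pi\,\nabla g_i(0)=H_i\Pi$. We let
$\Pi$ act on both components of $z$.

By Proposition~\ref{prop:uniform} and Lemma~\ref{lem:contract}, we can fix $\ell$ so
that $G\eqdef M_\ell\cdots M_1$ satisfies
\begin{equation}\label{eq:block}
\PE\log\|Gu\|\ge1+\log\|u\|\ \text{ on }\U\times\U,\qquad
\PE\|Gw\|^2\le\|w\|^2/16\ \text{ on }\St\times\St .
\end{equation}
Let $\Gamma$ be the random map given by $\ell$ steps of the nonlinear algorithm. Then
$\Pi\,\nabla\Gamma(0)=G\Pi$. We fix $\varepsilon$ so that
$\|\nabla\Gamma(0)-G\|\le1/8$ for all realizations. Given two states $z,z'$, write
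\[
z-z'=u+w,\qquad \Gamma(z)-\Gamma(z')=u_++w_+,
\]
with $u,u_+\in\U\times\U$ and $w,w_+\in\St\times\St$.

\begin{lemma}\label{lem:two}
There are $c_0>0$ and $\alpha\in(0,1/4]$ with the following property. If
$\|z\|,\|z'\|\le\varrho\le c_0$, then
\begin{equation}\label{eq:w}
\PE\|w_+\|^2\le(\|u\|^2+\|w\|^2)/4 .
\end{equation}
If in addition $u\ne0$ and $\varrho\|w\|\le c_0\|u\|$, then
\begin{equation}\label{eq:u}
\PE\|u_+\|^{-\alpha}\le(1-\alpha/4)\,\|u\|^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
The second derivatives of $\Gamma$ are uniformly bounded near $0$. Thus
\[
\|w_+-Gw\|\le(1/8+C\varrho)\|z-z'\|,\qquad \|u_+-Gu\|\le C\varrho\|z-z'\| .
\]
For small $c_0$, the first bound and~\eqref{eq:block} give~\eqref{eq:w}.

Under the additional hypothesis, the second bound gives
$\|u_+-Gu\|\le Cc_0\|u\|$. The variable $X\eqdef\log(\|u_+\|/\|u\|)$ is therefore
bounded above by a constant. The projected difference of the two paths satisfies
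$x_+=x-\gamma_kv$ exactly at each step, so~\eqref{eq:onestep} gives
$\PE e^{-X/2}\le C$. Since $\log(1+t)\le\sqrt t$,
\[
\log(\|Gu\|/\|u\|)-X\le\log(1+Cc_0e^{-X})\le\sqrt{Cc_0}\;e^{-X/2}.
\]
By~\eqref{eq:block}, $\PE X\ge1/2$ when $c_0$ is small. Finally,
$\PE[X^2e^{|X|/4}]\le C$, so Taylor's formula gives
$\PE e^{-\alpha X}\le1-\alpha/2+C\alpha^2$ for $\alpha\le1/4$. Choose $\alpha$ small.
\end{proof}

We will use the following consequence twice. Follow two paths driven by the same
randomness, block by block, with initial $u\ne0$. Let $\tau$ be a stopping time
before which all the hypotheses of Lemma~\ref{lem:two} hold. Then $u$ a.s.\ stays
nonzero up to and including time $\tau$, and
\begin{equation}\label{eq:finite}
\tau<\infty\quad\text{a.s.}
\end{equation}
Indeed, $\|u\|\le2c_0$ before $\tau$, so~\eqref{eq:u} shows that $\PP(\tau>j)$ decays
geometrically.

\begin{proposition}\label{prop:fast}
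Write $z_{j\ell}=u_j+w_j$, with $u_j=\Pi z_{j\ell}$. Almost surely on the event
$\{z_k\to0\}$, we have $\|u_j\|\le C\|w_j\|^2$ for all large $j$, and
$\|z_k\|\le0.9^{k/\ell}$ for all large $k$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:two} with the constant path $z'=0$ and $\varrho=\|z\|$. Set
$\chi\eqdef\|w\|^2/\|u\|$, with $\chi=\infty$ if $u=0$. Since
$\|z\|\|w\|\le(\|z\|+\chi)\|u\|$ for $u\neq0$, all the hypotheses of the lemma hold
when $\|z\|\le c_0/2$ and $\chi\le c_0/2$. In this region, the Cauchy-Schwarz and
Jensen inequalities give
\[
\PE\chi_+^{\alpha/2}\le\frac{\|z\|^\alpha}{\|u\|^{\alpha/2}}
\le\chi^{\alpha/2}+\|u\|^{\alpha/2},\qquad
\PE\|u_+\|^{\alpha/2}\ge(1+\alpha/8)\|u\|^{\alpha/2}.
\]
So $\chi_j^{\alpha/2}-(8/\alpha)\|u_j\|^{\alpha/2}$ is a supermartingale until the
path leaves the region.

Let $0<c_1\le c_0/2$, and start from a state with $\|z\|\le c_1$ and $\chi\le c_1$.
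Let $\tau$ be the first $j$ such that $\|z_{j\ell}\|>c_1$ or $\chi_j>c_0/2$. It is
finite by~\eqref{eq:finite}, and $\|u_j\|\le Cc_1$ for $j\le\tau$. Optional stopping
and Fatou's lemma give $\PE\chi_\tau^{\alpha/2}\le Cc_1^{\alpha/2}$. Fix $c_1$ so
small that $\PP(\chi_\tau>c_0/2)\le1/2$. From any such state, the path then leaves the ball of radius $c_1$ with probability at least $1/2$.

Let $E_m\eqdef\{\|z_{j\ell}\|\le c_1\text{ for all }j\ge m\}$. By L\'evy's zero-one
law, the conditional probability of $E_m$ given the past tends to $1$ a.s.\ on
$E_m$. Hence $\chi_j>c_1$ for all large $j$, a.s.\ on $E_m$. The events $E_m$ cover
$\{z_k\to0\}$, so the first claim holds with $C=1/c_1$.

On $\{z_k\to0\}$ we thus have $\|u_j\|\le\|w_j\|$ and $\|z_{j\ell}\|\le c_0$ for all
large $j$. Fix $m$, and let $N_j$ be the indicator that these two bounds hold at all
times from $m$ to $j$. By~\eqref{eq:w},
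$\PE[N_{j+1}\|w_{j+1}\|^2]\le\frac12\PE[N_j\|w_j\|^2]$. Hence
$\sum_j(3/2)^jN_j\|w_j\|^2<\infty$ a.s. As $\sqrt{2/3}<0.9$, and the norm grows by a
bounded factor within a block, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avoid}(ii)]
Here $\St=\{0\}$. By Proposition~\ref{prop:fast}, convergence to $s_\star$ a.s.\
forces $x_k=0$ for some $k$. If $x_k\ne0$, at most one value of $\gamma_{k+1}$ gives
$x_{k+1}=0$. Since $x_0\ne0$, the event has probability zero.
\end{proof}

\begin{lemma}\label{lem:null}
Set $\varrho_j\eqdef0.9^j\varrho_0$. Let $\mathcal G$ be the set of points $x$ such
that the chain started at $(x,g(x))$ satisfies $\|z_{j\ell}\|\le\varrho_j$ for all
$j\ge0$ with probability greater than $3/4$. If $\varrho_0>0$ is small, then
$\mathcal G$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
The set $\mathcal G$ is Borel. By Fubini's theorem, it suffices to show that it does
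not contain distinct points $x,x'$ with $x-x'\in\U$. Suppose that it does. Run the
two paths with the same randomness, and let $u_j+w_j$ be their difference at time
$j\ell$. Then $u_0\ne0$ and $\|w_0\|\le C\|u_0\|$. Set
\[
Y_j\eqdef(\varrho_j\|w_j\|/\|u_j\|)^{\alpha/2}.
\]
Let $\tau$ be the first $j$ such that $Y_j>c_0^{\alpha/2}$ or one of the two states
has norm greater than $\varrho_j$. It is finite by~\eqref{eq:finite}. For $j<\tau$,
Lemma~\ref{lem:two} and the Cauchy-Schwarz inequality bound the conditional mean of
$Y_{j+1}$ by
\[
\Big(\varrho_j\,\frac{\|u_j\|+\|w_j\|}{\|u_j\|}\Big)^{\alpha/2}
\le Y_j+\varrho_j^{\alpha/2}.
\]
Therefore $\PE Y_\tau\le Y_0+\sum_j\varrho_j^{\alpha/2}\le C\varrho_0^{\alpha/2}$. For
small $\varrho_0$ this gives $\PP(Y_\tau>c_0^{\alpha/2})\le1/4$. So, with probability
at least $3/4$, one of the two paths violates a bound $\varrho_j$. But each does so
with probability less than $1/4$, a contradiction.
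\end{proof}

\begin{lemma}\label{lem:ac}
Let $\mathcal G$ be a Borel set of Lebesgue measure zero. For almost every $x_0$,
almost surely, no iterate $x_k$ belongs to $\mathcal G$.
\end{lemma}

\begin{proof}
For each realization, $(x_k,v_k)$ is a smooth function of $x_0$ on the open set where
it is defined. The Jacobians satisfy
$\nabla x_{k+1}=\nabla x_k-\gamma_{k+1}\nabla v_k$, where $\nabla x_k$ and
$\nabla v_k$ do not depend on $\gamma_{k+1}$. So $\det\nabla x_{k+1}$ is a polynomial
in $\gamma_{k+1}$ with constant term $\det\nabla x_k$. By induction, for each $x_0$
these determinants are a.s.\ nonzero. By Fubini's theorem, the map $x_0\mapsto x_k$
is a.s.\ a local diffeomorphism at almost every point, and then the preimage of
$\mathcal G$ has measure zero. Apply Fubini's theorem once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avoid}(i)]
Let $E'_m\eqdef\{\|z_k\|\le0.9^{k/\ell}\text{ for all }k\ge m\}$. By
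Proposition~\ref{prop:fast}, it suffices to show that $\PP(E'_m)=0$ for all $m$. For
large $k$, the event $E'_m$ implies $\|z_{k+j\ell}\|\le\varrho_j$ for all $j\ge0$.
Almost surely on $E'_m$, its conditional probability given the past tends to $1$,
and there are infinitely many refreshes. At a late enough refresh time $k$ we have
$z_k=(x_k,g(x_k))$, and the Markov property shows that $x_k$ lies in the set
$\mathcal G$ of Lemma~\ref{lem:null}. By Lemma~\ref{lem:ac}, this has probability
zero for almost every $x_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:morse} and Theorem~\ref{th:lockin}}

\begin{proof}[Proof of Proposition~\ref{prop:morse}]
We combine parametric transversality with a dimension count in the manner of
Sontag~\cite{sontag}. For a unit vector $a\in\rset^d$, set
$f_{\theta,a}\eqdef\ps{a}{\nabla_\theta\log f(\cdot\,;\theta)}$. Let $\Omega$ be the
open set of pairs $(\theta,y)$ at which the derivative of $\nabla F(\theta)$ with
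respect to $y$ is surjective. By parametric transversality, for almost every $y$,
the Hessian of $F$ is invertible at every stationary $\theta$ with
$(\theta,y)\in\Omega$.

Now let $\theta$ be regular and $(\theta,y)\notin\Omega$. There is a unit vector $a$
such that $\nabla f_{\theta,a}(y_i)=0$ for all $i$. The function $f_{\theta,a}$ is
analytic and nonconstant on a connected set. So there are multi-indices
$m_1,\dots,m_n$ such that
\[
\partial^{m_i}f_{\theta,a}(y_i)=0,\qquad
\nabla\partial^{m_i}f_{\theta,a}(y_i)\ne0,\qquad i=1,\dots,n .
\]
For fixed multi-indices, these conditions define a submanifold of codimension $n$ in
the variables $(\theta,a,y)$. Its dimension is $2d-1-n+\dim\mathsf Y^n$, which is less
than $\dim\mathsf Y^n$. Its projection on $\mathsf Y^n$ therefore has measure zero.
There are countably many choices of multi-indices. Hence, for almost every $y$, every
regular $\theta$ satisfies $(\theta,y)\in\Omega$.
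\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lockin}]
We start from the descent argument of~\cite{geom,page}. Set
$e_k\eqdef D_k-h(\hatS_k)$, and condition on the past and on $t=\gamma_{k+1}$. From
$\nabla W=-Bh$ and $2\ps{Bh}{D}=\ps{Bh}{h}+\ps{BD}{D}-\ps{Be}{e}$, we get
\[
W(\hatS_{k+1})\le W(\hatS_k)-\frac{tv_{\min}}2\|h(\hatS_k)\|^2
-\frac t2(v_{\min}-\gamma L_W)\|D_k\|^2+\frac{\gamma v_{\max}}2\|e_k\|^2 .
\]
The conditional mean of $\|e_{k+1}\|^2$ is at most
$(1-p)\|e_k\|^2+t\gamma L^2\|D_k\|^2/\lb$. Define
\[
\mathcal W_k\eqdef W(\hatS_k)-\min W+\frac{\gamma v_{\max}}{2p}\|e_k\|^2 .
\]
By the step size condition and $t\ge\gamma/2$, the conditional mean of
$\mathcal W_{k+1}$ is at most
\[
\mathcal W_k-\frac{\gamma v_{\min}}4\|h(\hatS_k)\|^2
-\frac{\gamma v_{\min}}8\|D_k\|^2 .
\]
Since $e_0=0$, summing over $k$ gives~\eqref{eq:complexity}.

The same inequality shows that, a.s., $\mathcal W_k$ is bounded, $h(\hatS_k)\to0$ and
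$D_k\to0$. The path is thus bounded, and its limit points form a connected set of
roots. Nondegenerate roots are isolated, so the path converges to one of them. They
are also countable. By Theorem~\ref{th:avoid}(i), for almost every $\hatS_0$ the
limit is a.s.\ not a saddle point. So $H$ is positive definite at the limit, and
Theorem~\ref{th:avoid}(iii) gives the rate. As $\map$ is smooth, $\map(\hatS_k)$
satisfies the same rate bound.
\end{proof}

\end{document}
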